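# Common Friends as a Natural Experiment: Identifying State Dependence in Dynamic Network Formation under Arbitrary Serial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a link causes its own persistence in a dynamic network formation model with dyad fixed effects, where the shocks have an unknown distribution and arbitrary serial correlation. Existing results for this model are outer bounds. We show that a single large network generates the experiment needed to answer the question. When nodes have many friends but a typical pair has few in common, the numbers of common friends of a pair at two successive dates are asymptotically randomly assigned. The assignment probabilities depend on unobserved heterogeneity, but they can be estimated uniformly over it. Three waves therefore identify the average causal effect of a link on its own continuation for pairs at the margin, without covariates or stationarity. We also obtain the sharp identified set for the structural coefficients. With one class of common friends, the ratio of state dependence to transitivity is identified up to an interval of length at most one. With two or more classes it is generically point identified. Under time homogeneity and a condition on bounded covariates, the whole parameter is point identified up to scale.

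**Keywords:** network formation, state dependence, serial correlation, fixed effects, transitivity, sharp identified set, propensity score

**JEL Classification:** C14, C23, C26, C31

## 1 Introduction

Links in social and economic networks persist. One explanation is that having a link makes it cheaper to keep. Another is that the unobserved reasons for the link are themselves persistent. Only under the first does a temporary intervention have lasting effects. This is the distinction between true and spurious state dependence of Heckman (1981). A fixed effect does not resolve it, because shocks that last a few periods look just like state dependence.

Gao and Niu (2026) study a dynamic network formation model that takes this difficulty seriously. It has dyad fixed effects, lagged network statistics, and shocks whose distribution and serial correlation are unknown. They derive moment inequalities for the coefficients and leave sharpness open. Their point identification result returns to i.i.d. logistic shocks and additive node effects. Whether state dependence can be determined in the serially correlated model has remained unanswered.

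This paper shows that it can, in networks where degrees are large and common friends are few. The idea is to use the lagged network statistic as a source of experimental variation. Suppose that $k$ is a friend of both $i$ and $j$ at date 0 and of neither at date 1. This makes a link between $i$ and $j$ more likely at date 1. It can affect their link at date 2 only through their link at date 1. Such a *transient* common friend is therefore an instrument for the lagged link.

The obstacle is that common friends are not randomly assigned. Pairs who are close in unobserved ways have more of them, and also have different fixed effects. We show that, in the limit, all of this confounding passes through a few Poisson intensities for each pair. We then show that the intensities can be estimated from the spectrum of the observed network, with no smoothness, rank or latent-space restriction on the heterogeneity.

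Theorem 1 is the main result. It recovers the distribution of link outcomes in an experiment that sets a pair's common friends at dates 0 and 1 to any chosen values, with a finite-sample error bound. Three conclusions follow. First, the average causal effect of a link on its own persistence is identified for pairs at the margin (Proposition 1). Second, the sharp identified set consists of the coefficients that rank all values of the network index as the true coefficients do (Theorem 2). Third, time homogeneity and covariate variation of bounded support give point identification of all coefficients up to scale (Theorem 3).

The cost is an assumption on how pairs meet. Conditional on arbitrary latent variables, opportunities to link arise independently, and no single one is likely. Expected degrees must grow, although they may do so arbitrarily slowly. Appendix B shows that this growth cannot be dispensed with.

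### Related Literature

Graham (2016) introduced the model with state dependence, common friends and dyad effects. Dano, Graham and Sbai Sassi (2026) develop its conditional likelihood with four waves and study estimation from one large network. Dano (2023) and Dano, Honoré and Weidner (2025) give related moment and sufficiency results. These papers leave the fixed effects and the initial network unrestricted, and they rely on logistic shocks that are independent over time. We restrict the meeting process and leave the shock process free, so neither approach nests the other.

With serially correlated shocks, the panel literature mainly provides bounds. Khan, Ponomareva and Tamer (2023) and Gao and Wang (2025) characterize sharp sets under stationarity, and Torgovitsky (2019) bounds state dependence nonparametrically. Gao and Niu (2026) carry the method of Gao and Wang to networks. Honoré and Lewbel (2002) obtain point identification by assuming a special regressor that is independent of the unobservables. Here the network itself produces such a regressor, and its distribution must be estimated.

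Several ingredients are borrowed. Using lagged exogenous variation to detect state dependence goes back at least to Chamberlain (1985). Once the experiment is in hand, we use the complier arguments of Imbens and Angrist (1994) and Imbens and Rubin (1997). Offsetting an endogenous dummy by an exogenous regressor is the device of Vytlacil and Yildiz (2007), and our comparison across dates follows Manski (1987). Borusyak and Hull (2023) correct for nonrandom exposure to shocks when the assignment process is known. Chatterjee (2015) estimates link probabilities spectrally, and Li and Wager (2022) use eigenvectors to remove latent structure in network experiments. Peixoto (2022) separates triadic closure from communities in a parametric model. What is new here is the random assignment result for a network that evolves under its own feedback, the uniform recovery of the assignment probabilities, and the resulting identification of state dependence.

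Section 2 states the model. Section 3 constructs the experiment and derives the causal effect and the sharp set. Section 4 adds time homogeneity, and Section 5 concludes. Proofs are in Appendix A, and Appendix B treats bounded degrees.

## 2 Model Setup

There are $n$ nodes, each in one of $p\ge1$ observed classes. Links are undirected. For a dyad $e=ij$, let $R_{et}\in\mathbb N^p$ count, class by class, the nodes linked to both $i$ and $j$ at date $t$. Here $\mathbb N$ includes zero. For $t=1,\dots,T$, with $T\ge2$,
$$
D_{et}=\mathbf 1\{Z_{et}'\alpha_0+\beta_0D_{e,t-1}+R_{e,t-1}'\gamma_0+A_e-U_{et}\ge0\}. \tag{1}
$$
The parameter is $\theta_0=(\alpha_0,\beta_0,\gamma_0)$. This is the model of Gao and Niu (2026) with the lagged link and lagged common friends as network statistics. With $p=1$ and no covariates it is the link rule of Graham (2016).

We allow $A_e=-\infty$, meaning that the pair has no opportunity to link. The econometrician cannot tell such a pair from one that chooses not to link. Write $V_{et}=U_{et}-A_e$ and $Z_e=(Z_{e1},Z_{e2})$. The potential outcome with lagged link $y$ and lagged common friends $r$ is
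$$
Y_{et}(y,r)=\mathbf 1\{V_{et}\le Z_{et}'\alpha_0+\beta_0y+r'\gamma_0\}.
$$

**Observed data.** The data are the classes, the covariates and the networks $D_0,\dots,D_T$. They also include a set $O$ of *established* dyads, which may be empty and which we identify with its adjacency matrix. All other dyads are *open*. An open dyad *meets* if
$$
\Gamma_e:=\mathbf 1\{D_{e0}=1\text{ or }A_e>-\infty\}
$$
equals one.

**Assumption 1 (Diffuse meetings).** Let $K\ge1$, and let $d\ge2K$ and $L\in[1,d]$ be known. There is a $\sigma$-field $\mathcal H$ that contains the classes, the covariates, $O$ and $(D_{e0})_{e\in O}$, such that:

1. Given $\mathcal H$, the vectors $\omega_e=(D_{e0},A_e,U_{e1},\dots,U_{eT})$ are independent across open dyads.
2. The probabilities $\pi_e=\mathbb P(\Gamma_e=1\mid\mathcal H)$ satisfy $\pi_e\le K/d$ and $\sum_j\pi_{ij}\le d$. We set $\pi=0$ on $O$ and on the diagonal.
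3. $\sum_jO_{ij}\le d$ for all $i$, and $(O^2)_{ij}\le L$ for all $i\ne j$.

Put $\varepsilon=L/d$. Limits are taken along sequences with $K$, $p$, $T$ and $\theta_0$ fixed and $\varepsilon\to0$. If $O$ is empty we take $L=1$, and the requirement is just $d\to\infty$.

The $\sigma$-field $\mathcal H$ holds the latent heterogeneity, such as sociability, communities, or positions in a space of any dimension. The matrix $\pi$ is unknown and arbitrary within its two bounds. The conditional law of $\omega_e$ may differ across dyads and depend on $\mathcal H$ in any way. In particular, the shocks may be nonstationary, serially correlated, and correlated with the dyad's fixed effect and initial state.

The substantive restriction is that a node's roughly $d$ meetings are spread over at least of order $d^2$ candidates. This keeps the expected number of common friends bounded as degrees grow. It excludes small latent groups in which everyone meets, unless those ties are recorded in $O$.

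**Remark 1 (The initial network).** One more wave removes the independence requirement on the initial network. Suppose that $D_{-1}$ is observed and $\mathcal H$-measurable, that (1) holds from date 0, and that the dyads' fixed effects and shocks are independent given $\mathcal H$. Take $O=D_{-1}$ and add the unobservables of the dyads in $O$ to $\mathcal H$. For an open dyad, $D_{e0}$ is then a function of $\mathcal H$ and the dyad's own unobservables, so part 1 holds. The first observed network may thus be any graph satisfying part 3.

## 3 Semiparametric Identification

We first construct the experiment and then read off what it identifies. Nothing in this section uses stationarity.

### 3.1 Early and Late Common Friends

Call $(D_{e0},D_{e1})$ the *path* of $e$. Put $H_e=1$ if $e$ is established or its path is not $(0,0)$, and $H_e=0$ otherwise. A node $k$ is a *contact* of the pair $ij$ if $H_{ik}=H_{jk}=1$, and we call $ik$ and $jk$ its *legs*. A contact is *early* if both legs are open with path $(1,0)$. It is *late* if both legs are open with path $(0,1)$.

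For $r,s\in\mathbb N^p$, let $\mathcal E_{ij}(r,s)$ be the event that the early contacts have class counts $r$, the late contacts have class counts $s$, and there are no other contacts. On this event, $R_{ij0}=r$ and $R_{ij1}=s$.

Timing makes this event exogenous. If $i$ and $j$ are unlinked at date 0, their own unobservables cannot affect any other link before date 2. It remains to find the probability of the event.

For $h\in\{10,01\}$, let $B^h$ be the adjacency matrix of the open dyads with path $h$, and let $P^h=\mathbb E[B^h\mid\mathcal H]$. Let $\Pi_q$ be the diagonal matrix that indicates class $q$. Define
$$
\kappa^h_{ij}=\big((P^h\Pi_qP^h)_{ij}\big)_{q\le p},\qquad
\tau_{ij}=\sum_{k\ne i,j}\mathbb E[H_{ik}\mid\mathcal H]\,\mathbb E[H_{jk}\mid\mathcal H].
$$
We will show that the early and late counts are approximately independent Poisson vectors with means $\kappa^{10}_{ij}$ and $\kappa^{01}_{ij}$.

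Under Assumption 1 the entries of $P^h$ cannot be estimated. The intensities can, because squaring $P^h$ suppresses the small eigenvalues that are lost in the noise. Let $\|\cdot\|_m$ be the Schatten $m$-norm, that is, the $\ell_m$ norm of the singular values. Define
$$
\hat P^h=\arg\min_{Q=Q'}\Big\{\|Q\|_2^2+\frac{\|B^h-Q\|_6^6}{Ld^3}\Big\}. \tag{2}
$$
This keeps the eigenvectors of $B^h$ and replaces each eigenvalue $\lambda$ by the minimizer of $x^2+(\lambda-x)^6/(Ld^3)$. Let $\hat\kappa^h_{ij}$ be $\big((\hat P^h\Pi_q\hat P^h)_{ij}\big)_{q\le p}$, computed after setting the entries $ij$ and $ji$ of $B^h$ to zero.

We weight by smoothly trimmed inverse Poisson probabilities,
$$
g_r(\kappa)=\prod_{q=1}^p r_q!\,\kappa_q^{-r_q}e^{-1/\kappa_q},
$$
with $g_r(\kappa)=0$ if some $\kappa_q\le0$. Each $g_r$ is bounded and Lipschitz on $\mathbb R^p$. For $y=(y_1,y_2)\in\{0,1\}^2$ and a Borel set $\mathcal C$ of covariate histories, let
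$$
\hat M_y(r,s;\mathcal C)=\frac1{nd}\sum_{e\text{ open}}
\mathbf 1\{Z_e\in\mathcal C,\ D_{e0}=0,\ (D_{e1},D_{e2})=y,\ \mathcal E_e(r,s)\}\,
g_r(\hat\kappa_e^{10})\,g_s(\hat\kappa_e^{01}).
$$
Its experimental counterpart is
$$
M_y(r,s;\mathcal C)=\frac1{nd}\sum_{e\text{ open}}w_e\,
\mathbb P\big(Z_e\in\mathcal C,\ D_{e0}=0,\ Y_{e1}(0,r)=y_1,\ Y_{e2}(y_1,s)=y_2\mid\mathcal H\big),
$$
where
$$
w_e=\mathbf 1\{(O^2)_e=0\}\,g_0(\kappa_e^{10})\,g_0(\kappa_e^{01})\,e^{-\tau_e}\in[0,1].
$$
The weights $w_e$ do not depend on $(r,s)$, so every arm of the experiment refers to the same population. We omit $\mathcal C$ when it contains all histories.

**Theorem 1 (The network as an experiment).** *Under (1) and Assumption 1, for all $r,s\in\mathbb N^p$, all $y\ne(0,0)$ and all $\mathcal C$,*
$$
\mathbb E\Big[\,\big|\hat M_y(r,s;\mathcal C)-M_y(r,s;\mathcal C)\big|\ \Big|\ \mathcal H\Big]\le C\varepsilon^{1/8},
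$$
*where $C$ depends only on $K$, $p$, $r$ and $s$.*

**Remark 2 (No index structure is used).** The proof uses only two properties of (1). The maps $Y_{et}(\cdot,\cdot)$ are determined by $\mathcal H$ and $\omega_e$, and they vanish when $A_e=-\infty$. The theorem therefore also covers random coefficients, time-varying heterogeneity and nonseparable responses.

### 3.2 The Effect of a Link on Its Own Persistence

Let $\mu_n$ describe the weighted population of pairs that could link but are unlinked at date 0:
$$
\mu_n(\cdot)=\frac1{nd}\sum_{e\text{ open}}w_e\,
\mathbb P\big(D_{e0}=0,\ A_e>-\infty,\ (Z_e,V_{e1},V_{e2})\in\cdot\mid\mathcal H\big).
$$

**Assumption 2 (Relevance).** $\gamma_0\ne0$. All histories $Z_e$ lie in a fixed compact set $\mathcal Z$. For every open set $\mathcal B$ that intersects $\mathcal Z\times\mathbb R^2$, there is $c>0$ such that $\mathbb P(\mu_n(\mathcal B)\ge c)\to1$.

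**Remark 3 (Primitive conditions).** Suppose that $O$ is empty and the finite $A_e$ are bounded. Suppose that $D_{e0}=1$ only if $A_e>-\infty$, and then with probability bounded away from 0 and 1. Let the shock vectors have a fixed continuous positive density, independently of everything else. Since $R_{e0}=0$ with probability at least $e^{-2K}$, both $P_e^{10}$ and $P_e^{01}$ exceed a constant multiple of $\pi_e$. Hence $w_{ij}$ is bounded below whenever $\sum_k\pi_{ik}\pi_{jk}$ is bounded below within each class. The condition on $\mu_n$ holds if such pairs account for order $nd$ meetings near every point of $\mathcal Z$.

For example, let the nodes sit at unobserved, equally spaced points of a circle, with i.i.d. classes and bounded covariates. Let each node meet each of its $d^2$ nearest nodes with probability of order $1/d$. Any rate $d\to\infty$ with $d^2\le n$ is then allowed.

Fix arms $r^0,r^1$ with $(r^1-r^0)'\gamma_0>0$, such as no early friend and one early friend. A *complier* is a pair with $Y_{e1}(0,r^0)=0$ and $Y_{e1}(0,r^1)=1$. Define
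$$
G(r)=M_{11}(r,0)+M_{10}(r,0),
$$
$$
Q_1(s)=M_{11}(r^1,s)-M_{11}(r^0,s),\qquad Q_0(s)=M_{01}(r^0,s)-M_{01}(r^1,s).
$$
Hats denote the same expressions with $\hat M$ in place of $M$.

**Proposition 1 (True state dependence).** *Let $\delta_n(s)$ be the $\mu_n$-average of $Y_{e2}(1,s)-Y_{e2}(0,s)$ among compliers. Under (1) and Assumptions 1–2,*
$$
\frac{\hat Q_1(s)-\hat Q_0(s)}{\hat G(r^1)-\hat G(r^0)}=\delta_n(s)+O_p(\varepsilon^{1/8}).
$$

The estimand is the causal effect of being linked at date 1 on being linked at date 2, with common friends at date 1 held at $s$. It is zero when $\beta_0=0$, however persistent the shocks are. By Remark 2, the result extends to any response function with $Y_{e1}(0,r^1)\ge Y_{e1}(0,r^0)$ and a nonvanishing mass of compliers.

### 3.3 The Sharp Identified Set

Say that two sequences of data generating processes are *separated* if some sequence of tests based on the observed data has both error probabilities tending to zero. The *identified set* $\Theta_I$ consists of those $\theta$ for which some sequence with parameter $\theta$ satisfies the maintained assumptions and is not separated from the true one. The quantities $K$, $d$, $L$ and $\mathcal Z$ are common to all sequences.

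The experiment reveals the distribution of the compliers' date-2 unobservable at two sets of points, one for each value of the lagged link. Comparing them shows how many common friends a link is worth. Let
$$
\mathbb G=\{m'\gamma_0:m\in\mathbb Z^p\}.
$$
This group is dense in $\mathbb R$ if two coordinates of $\gamma_0$ have an irrational ratio. Otherwise it is a lattice.

**Theorem 2 (Sharp identified set).** *Under (1) and Assumptions 1–2, for every $T\ge2$,*
$$
\Theta_I=\big\{\theta:\ \operatorname{sgn}(m'\gamma)=\operatorname{sgn}(m'\gamma_0),\ \
\operatorname{sgn}(\beta+m'\gamma)=\operatorname{sgn}(\beta_0+m'\gamma_0)\ \text{ for all }m\in\mathbb Z^p\big\}.
$$
*Each of these signs can be estimated consistently from $D_0,D_1,D_2$. Every $\theta\in\Theta_I$ can generate exactly the true distribution of the data, and its $\gamma$ is a positive multiple of $\gamma_0$. With the scale chosen so that $\gamma=\gamma_0$:*

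*(a) If $\mathbb G$ is dense or contains $\beta_0$, then $\beta=\beta_0$.*

*(b) Otherwise, $\beta$ ranges over the open interval between the two consecutive points of $\mathbb G$ that surround $\beta_0$.*

The sign of $\beta_0$ is thus always identified. With $p=1$, the ratio $\beta_0/\gamma_0$ is identified exactly if it is an integer, and up to the surrounding unit interval otherwise. With $p\ge2$, the pair $(\beta_0,\gamma_0)$ is point identified up to scale for Lebesgue-almost every $\gamma_0$. The coefficient $\alpha$ is free, because Assumption 1 lets the shocks depend on the covariates.

**Remark 4 (Comparison with the inequalities of Gao and Niu).** Consider the model without covariates. Their signed-subgraph inequalities then say only that two disjoint events have total probability at most one, so they hold at every $\theta$. The same is true of their dyad-panel inequalities whenever the distribution of $(D_{et},D_{e,t-1},R_{e,t-1})$ does not change with $t$. Theorem 2 needs neither covariates nor aggregate change.

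**Remark 5 (Scope of sharpness).** Sharpness refers to the class defined by Assumptions 1–2. Gao and Niu also require the shock vectors to be identically distributed across dyads, homogeneous over time, and independent of the fixed effects and covariates. Adding these requirements leaves $\Theta_I$ valid. Without covariates it also leaves $\Theta_I$ sharp whenever the finite $A_e$ lie in $\mathbb G$. In that case the map $\psi$ in the proof satisfies $\psi(U-A)=\psi(U)-A$, so the construction stays within their class.

**Remark 6 (Number of waves).** Two waves are not enough. With $T=1$, replacing $A_e$ by $A_e+(\beta_0-\beta)D_{e0}$ makes any $\beta$ fit the data. Theorem 2 shows that waves beyond the third do not shrink the set.

## 4 Point Identification under Time Homogeneity

To learn $\alpha_0$, the shocks at different dates must be comparable.

**Assumption 3 (Time homogeneity).**

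1. For each open dyad, $V_{e1}$ and $V_{e2}$ have the same distribution given $\mathcal H$, $D_{e0}=0$ and $A_e>-\infty$.
2. For every $\eta>0$ there is $x$ such that $\mathbb P\big(\mu_n(V_1>x)>\eta\big)\to0$.
3. Some coordinate of $\gamma_0$ is positive.

Part 1 holds under the shock assumption of Gao and Niu when the shocks are also independent of $(\mathcal H,D_0,A)$ jointly. It still permits arbitrary serial correlation. It does make the date-0 wave exogenous, which Section 3 did not require and which generally fails in the setting of Remark 1.

With enough early friends, almost every pair in the population links at date 1. That arm reveals the marginal distribution of $V_{e2}$, free of selection on the past, and we can compare it with the distribution of $V_{e1}$. Let $\mathcal D=\{z_2-z_1:z\in\mathcal Z\}$.

**Theorem 3 (Point identification).** *Maintain (1) and Assumptions 1–3. Suppose that one of the following holds:*

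*(a) $\mathbb G$ is dense and $\mathcal D$ spans the covariate space.*

*(b) $\mathcal D$ contains an open set on which $x\mapsto x'\alpha_0+\beta_0$ takes two distinct values in $\mathbb G$.*

*Then the identified set is $\{c\theta_0:c>0\}$.*

Condition (a) allows discrete covariates. With $p=1$, condition (b) holds if $x'\alpha_0$ varies by more than $2\gamma_0$ on an open convex subset of $\mathcal D$. Neither requires unbounded covariates.

**Remark 7 (Which conclusions use rare events).** Proposition 1 and the sign of $\beta_0$ need only pairs with zero or one contact. For $p=1$, the interval in Theorem 2 needs counts up to about $|\beta_0/\gamma_0|+1$. The dense case of Theorem 2 and the proof of Theorem 3 use arbitrarily large counts. The Poisson law supplies these without a further support assumption, but estimators that rely on them should be expected to converge slowly.

## 5 Conclusion

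In a network with many friends and few common friends, the arrival and departure of common friends is a natural experiment, and its assignment probabilities can be recovered from the network. This separates true state dependence from arbitrarily persistent unobservables with three waves of data. It also determines exactly what can be learned about the network coefficients, and under time homogeneity it identifies the whole parameter up to scale. We do not claim that the rate $\varepsilon^{1/8}$ is optimal, and we have not derived limit distributions. Networks with tight unobserved groups are outside the assumptions.

## Appendix A: Proofs

Through the proof of Theorem 1, all probabilities are conditional on $\mathcal H$. Constants $C$ depend only on $K,p,r,s$ and may change from line to line. Put $\rho=K/d$ and $\bar\pi=\pi+O$. Then $\rho\le\min(1/2,K\varepsilon)$ and $\|\pi\|_2^2\le Kn$. For $u\ne v$ define
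$$
b_l^{uv}=\pi_{ul}\pi_{vl}+O_{ul}\pi_{vl}+\pi_{ul}O_{vl}.
$$
At most one of the three terms is nonzero, and each sums over $l$ to at most $d\rho$. Hence
$$
b_l^{uv}\le\rho,\qquad\sum_lb_l^{uv}\le3K. \tag{3}
$$

A *path function* of an open dyad $e$ is a function $f_e$ of $(D_{e0},D_{e1})$ with $|f_e|\le1$ and $f_e(0,0)=0$. It is determined by $(\omega_e,R_{e0})$ and satisfies $|f_e|\le\Gamma_e$.

**Lemma 1 (Approximate independence).** *Let $W$ be a set of $\nu$ nodes and $F$ a set of open dyads inside $W$. Suppose that no triangle has two sides in $F$ and its third side in $F\cup O$. Then, for any path functions,*
$$
\Big|\mathbb E\prod_{e\in F}f_e-\prod_{e\in F}\mathbb Ef_e\Big|\le C\nu^4\varepsilon\prod_{e\in F}\pi_e.
$$
*The bound also holds if the first expectation is conditional on $\Gamma_a=0$, for an open dyad $a\notin F$ inside $W$.*

*Proof.* For $e=uv\in F$ and $l\notin W$, let $I_{el}$ indicate that $l$ is a common friend of $u$ and $v$ at date 0 and that at least one of its legs is open. Let $\tilde R_e$ count by class the nodes with $I_{el}=1$, together with the date-0 common friends whose legs are both established. The latter are nonrandom. The vector $(\tilde R_e)_{e\in F}$ is independent of $(\omega_e)_{e\in F}$ and $\Gamma_a$.

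The difference $R_{e0}-\tilde R_e$ counts common friends in $W$ that have an open leg. By the triangle condition, each has an open leg outside $F$. Thus $R_{e0}=\tilde R_e$ for all $e\in F$, unless some open dyad inside $W$ and outside $F$ is linked at date 0. This exception has probability at most $\nu^2\rho$ given $(\omega_e)_{e\in F}$, with or without conditioning on $\Gamma_a=0$. Likewise, for a single $e$, we have $\mathbb P(R_{e0}\ne\tilde R_e\mid\omega_e)\le\nu^2\rho$.

Next we show that the $\tilde R_e$ are nearly independent. The vectors $(I_{el})_{e\in F}$ are independent across $l$. The total variation distance between the law of one such vector and the product of its marginals is at most
$$
2\sum_{e\ne e'}\big\{\mathbb P(I_{el}=I_{e'l}=1)+\mathbb P(I_{el}=1)\,\mathbb P(I_{e'l}=1)\big\}.
$$
To see this, compare the probabilities of the outcomes with exactly one nonzero coordinate, and bound the mass of those with two or more.

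Fix $e\ne e'$. By (3), the product terms sum over $l$ to at most $3K\rho$. If $e$ and $e'$ are disjoint, the joint terms equal the product terms. If $e=uv$ and $e'=uv'$, the joint terms sum to at most
$$
\sum_l\big(\pi_{ul}\bar\pi_{vl}\bar\pi_{v'l}+O_{ul}\pi_{vl}\pi_{v'l}\big)\le\rho(3K+L)+d\rho^2\le C\varepsilon.
$$
So the law of $(\tilde R_e)_{e\in F}$ is within $C\nu^4\varepsilon$ of the product of its marginals.

Finally, $|\prod_Ff_e|\le\prod_F\Gamma_e$. Replacing $(R_{e0})_{e\in F}$ by independent variables with the marginal laws of the $\tilde R_e$ therefore changes the expectation by at most $C\nu^4\varepsilon\prod_F\pi_e$. The expectation then factorizes. Each factor is at most $\pi_e$ in absolute value and differs from $\mathbb Ef_e$ by at most $2\nu^2\rho\,\pi_e$. ∎

**Lemma 2 (Assignment probabilities).** *For every open dyad $ij$,*
$$
\big|\mathbb P(\mathcal E_{ij}(r,s)\mid\Gamma_{ij}=0)\,g_r(\kappa_{ij}^{10})\,g_s(\kappa_{ij}^{01})-w_{ij}\big|\le C\varepsilon.
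$$

*Proof.* If $(O^2)_{ij}>0$, the pair has a contact that is neither early nor late, and both terms vanish. So assume $(O^2)_{ij}=0$ and write $b_k=b_k^{ij}$.

For $k\ne i,j$, let $J_k\in\{\text{none},\text{early},\text{late},\text{other}\}$ be the contact status of $k$, under the law conditional on $\Gamma_{ij}=0$. Let $J^*=(J_k^*)$ be the statuses obtained when the paths of all open legs are drawn independently from their marginal laws.

Take a set $S$ of $m$ nodes. Impose on each $k\in S$ one of four conditions: early, late, other, or any of these three. Under both $J$ and $J^*$, the resulting event has probability at most $\prod_Sb_k$.

Suppose that no two nodes of $S$ form an established dyad. Then the open legs of $S$ satisfy the triangle condition of Lemma 1, with $W=S\cup\{i,j\}$ and $a=ij$. Each of the four conditions is a sum of at most nine products of path functions. The two probabilities therefore differ by at most $C9^m(m+2)^4\varepsilon\prod_Sb_k$. By (3), the sum of $\prod_Sb_k$ over all $m$-sets is at most $(3K)^m/m!$.

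For the remaining sets, use $b_{k'}\le\rho^2+\rho(O_{ik'}+O_{jk'})$ to get
$$
\sum_{k,k'\ne i,j}O_{kk'}b_kb_{k'}\le3K(d\rho^2+2L\rho)\le C\varepsilon.
$$
The sum of $\prod_Sb_k$ over the $m$-sets that contain an established dyad is thus at most $C\varepsilon(3K)^{m-2}/(m-2)!$.

Let $t$ be a configuration whose contacts form the set $S_0$. By inclusion–exclusion,
$$
\mathbb P(J=t)=\sum_{S\supseteq S_0}(-1)^{|S\setminus S_0|}\,\mathbb P\big(J=t\text{ on }S_0,\ J\ne\text{none on }S\setminus S_0\big),
$$
and the same holds for $J^*$. Summing over $t$ bounds the total variation distance between $J$ and $J^*$ by
$$
C\varepsilon\sum_{m\ge0}\frac{36^m(m+2)^4(3K)^m}{m!}+C\varepsilon\sum_{m\ge2}\frac{4^m(3K)^{m-2}}{(m-2)!}\le C\varepsilon.
$$

The $J_k^*$ are independent, and $\mathbb P(J_k^*\ne\text{none})\le b_k$. Each can be coupled with a vector of independent Poisson variables having the same means, with failure probability at most $b_k^2$ (Le Cam, 1960). Since $\sum_kb_k^2\le3K\rho$, the counts by status and class are within $C\varepsilon$ in total variation of independent Poisson variables. The early and late means are $\kappa_{ij}^{10}$ and $\kappa_{ij}^{01}$, and all the means add up to $\tau_{ij}$. Hence
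$$
\Big|\mathbb P(\mathcal E_{ij}(r,s)\mid\Gamma_{ij}=0)-e^{-\tau_{ij}}\prod_q\frac{(\kappa^{10}_{ij,q})^{r_q}\,(\kappa^{01}_{ij,q})^{s_q}}{r_q!\,s_q!}\Big|\le C\varepsilon.
$$
Multiplying by the bounded factor $g_r(\kappa^{10}_{ij})\,g_s(\kappa^{01}_{ij})$ proves the lemma. ∎

**Lemma 3 (Estimating the intensities).** *For each $h$ and $q$, the full-sample estimator (2) satisfies*
$$
\mathbb E\|\hat P^h\Pi_q\hat P^h-P^h\Pi_qP^h\|_2^2\le Cnd^2\varepsilon^{1/4}.
$$

*Proof.* Drop the superscript $h$. We first show that
$$
\mathbb E\|B-P\|_6^6\le CnLd^3. \tag{4}
$$
Expand $\operatorname{tr}(B-P)^6$ over closed walks of length six. Since $|B_e-P_e|\le\min(1,\Gamma_e+\pi_e)$, the expected contribution of a walk is at most $2^6\prod\pi_e$ in absolute value, the product being over its distinct edges.

Fix the shape of a walk with $v$ distinct vertices and $m$ distinct edges. Sum along a spanning tree and bound each remaining edge by $\rho$. The shape contributes at most
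$$
Cnd^{v-1}\rho^{m-v+1}\le Cnd^{2v-m-2}.
$$
If the shape is a tree, then $v\le4$ and the exponent is $v-1\le3$. If it is not a tree and $v\le5$, then $m\ge v$ and the exponent is at most $v-2\le3$. Only the simple six-cycles remain.

Cycles in which two vertices at distance two form an established dyad contribute at most
$$
C\sum_{u,v}O_{uv}(\pi^2)_{uv}(\pi^4)_{uv}\le C\cdot nd\cdot K\cdot\rho d^3\le Cnd^3.
$$
For any other cycle, every subset of its edges satisfies the triangle condition of Lemma 1. Expand $\prod(B_e-P_e)$ and apply that lemma to each term. The factorized terms cancel, leaving at most $C\varepsilon\prod\pi_e$. These bounds sum to at most $C\varepsilon nd^5\rho\le CnLd^3$, which proves (4).

Let $\Xi$ be the objective in (2) evaluated at $Q=P$. Since $\|P\|_2^2\le Kn$, (4) gives $\mathbb E\Xi\le Cn$. The objective at $\hat P$ is at most $\Xi$, so $\Delta=\hat P-P$ satisfies
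$$
\|\Delta\|_2\le2\,\Xi^{1/2},\qquad\|\Delta\|_6\le2(Ld^3\Xi)^{1/6}.
$$
By Cauchy–Schwarz on the eigenvalues,
$$
\|\Delta\|_4^4\le\|\Delta\|_2\|\Delta\|_6^3\le16\,\varepsilon^{1/2}d^2\,\Xi.
$$
The row sums of $P$ are at most $d$, so $\|P\|_4^4\le d^2\|P\|_2^2\le Knd^2$. Hölder's inequality for Schatten norms gives
$$
\|\hat P\Pi_q\hat P-P\Pi_qP\|_2\le\|\Delta\|_4^2+2\|\Delta\|_4\|P\|_4.
$$
Squaring and taking expectations yields $Cnd^2(\varepsilon^{1/2}+\varepsilon^{1/4})$. ∎

**Proof of Theorem 1.** For an open dyad $e$, put
$$
\xi_e=\mathbf 1\{Z_e\in\mathcal C,\ D_{e0}=0,\ Y_{e1}(0,r)=y_1,\ Y_{e2}(y_1,s)=y_2\}.
$$
This is a function of $\omega_e$, and $\xi_e\le\Gamma_e$ because $y\ne(0,0)$. On $\mathcal E_e(r,s)$ we have $R_{e0}=r$ and $R_{e1}=s$. The $e$th summand of $nd\,\hat M_y$ therefore equals
$$
\xi_e\,\mathbf 1\{\mathcal E_e(r,s)\}\,g_r(\hat\kappa_e^{10})\,g_s(\hat\kappa_e^{01}).
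$$

Consider the modified process in which $\omega_e$ is replaced by a value with $\Gamma_e=0$. If $D_{e0}=0$, the actual and modified networks agree at date 0, so all other open dyads have the same paths in both. The event $\mathcal E_e(r,s)$ and the leave-out estimates $\hat\kappa_e^h$ depend only on those paths. We may therefore compute them in the modified process. They are then independent of $\xi_e$, and they are distributed as the event and the full-sample estimates are under $\mathbb P(\cdot\mid\Gamma_e=0)$.

Let $\Sigma$ be the sum of the summands with $\kappa$ in place of $\hat\kappa$. The functions $g_r$ and $g_s$ are bounded and Lipschitz, and $\mathbb P(\Gamma_e=0)\ge1/2$. By Cauchy–Schwarz and Lemma 3,
$$
\mathbb E|nd\,\hat M_y-\Sigma|
\le C\sum_{h,q}\sum_e\pi_e\,\mathbb E\big|(\hat P^h\Pi_q\hat P^h-P^h\Pi_qP^h)_e\big|
\le C(Kn)^{1/2}(nd^2\varepsilon^{1/4})^{1/2}\le Cnd\,\varepsilon^{1/8}. \tag{5}
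$$
By the same independence and Lemma 2,
$$
|\mathbb E\Sigma-nd\,M_y|\le C\varepsilon\sum_e\pi_e\le Cnd\,\varepsilon. \tag{6}
$$

It remains to bound the variance. The sum $\Sigma$ is a function of the independent vectors $\omega_a$, for $a$ open. Let $\Sigma^{(a)}$ be its value when $\omega_a$ is replaced by a value with $\Gamma_a=0$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives
$$
\operatorname{Var}\Sigma\le\sum_a\mathbb E\big(\Sigma-\Sigma^{(a)}\big)^2.
$$

Let $\bar\Gamma$ be the graph of dyads that meet or are established, and let $\deg(l)$ be the degree of $l$ in it. For $a=uv$, let $N_a$ be the set of common neighbors of $u$ and $v$ in $\bar\Gamma$ that have at least one open leg. The replacement has no effect unless $\Gamma_a=1$. In that case it can change only the path of $a$ and the paths of $ul$ and $vl$ for $l\in N_a$.

A summand other than that of $a$ can change only if its dyad forms a triangle in $\bar\Gamma$ with a dyad whose path has changed. There are at most $2|N_a|$ such summands for $a$ itself, and at most $2\deg(l)$ for each of $ul$ and $vl$. Hence
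$$
|\Sigma-\Sigma^{(a)}|\le C\,\Gamma_a\Big(1+\sum_{l\in N_a}\deg(l)\Big),
$$
and the bracket is independent of $\Gamma_a$.

The indicator of $l\in N_a$, the set $N_a\setminus\{l\}$, and the number of neighbors of $l$ other than $u$ and $v$ involve disjoint sets of dyads. They are therefore independent. By Cauchy–Schwarz and (3),
$$
\mathbb E\Big(\sum_{l\in N_a}\deg(l)\Big)^2
\le\sum_l\mathbb E\big[\mathbf 1\{l\in N_a\}\,|N_a|\deg(l)^2\big]
\le3K(1+3K)\,Cd^2.
$$
Thus
$$
\operatorname{Var}\Sigma\le Cd^2\sum_a\pi_a\le Cd^2n^2\rho\le Cn^2d,
$$
so $\mathbb E|\Sigma-\mathbb E\Sigma|\le Cnd\,\varepsilon^{1/2}$. Combining this with (5) and (6) proves the theorem. ∎

**Proof of Proposition 1.** Write $\tilde V_t=V_t-Z_t'\alpha_0$. Directly from the definitions,
$$
G(r)=\mu_n(\tilde V_1\le r'\gamma_0), \tag{7}
$$
$$
Q_y(s)=\mu_n\big(r^{0\prime}\gamma_0<\tilde V_1\le r^{1\prime}\gamma_0,\ \ \tilde V_2\le y\beta_0+s'\gamma_0\big),\qquad y\in\{0,1\}. \tag{8}
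$$
So $G(r^1)-G(r^0)$ is the mass of compliers, and $Q_1(s)-Q_0(s)$ is that mass times $\delta_n(s)$. By Assumption 2, the mass is bounded away from zero with probability tending to one. Theorem 1 gives the result. ∎

**Proof of Theorem 2.** *Estimating the signs.* Write $m=s-\tilde s$ with $s,\tilde s\in\mathbb N^p$. By (7), the contrast $G(s)-G(\tilde s)$ is zero if $m'\gamma_0=0$. Otherwise it is the mass of a strip with nonempty interior, multiplied by the sign of $m'\gamma_0$. By (8), the contrast $Q_1(s)-Q_0(\tilde s)$ is zero if $\beta_0+m'\gamma_0=0$. Otherwise it is the mass of a rectangle with nonempty interior, multiplied by the sign of $\beta_0+m'\gamma_0$.

By Assumption 2, each nonzero contrast is bounded away from zero with probability tending to one. Estimate a sign as zero if the estimated contrast is at most $\varepsilon^{1/16}$ in absolute value, and as the sign of the estimated contrast otherwise. By Theorem 1, this is correct with probability tending to one. The first family of signs also gives a valid choice of $r^0,r^1$, namely zero and a unit vector in the appropriate order.

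The same estimators are consistent under every admissible sequence. A sequence whose $\theta$ disagrees with $\theta_0$ on some sign is therefore separated from the true one. This shows that $\Theta_I$ is contained in the displayed set.

*Form of the set.* If $\gamma\ne0$ is not a positive multiple of $\gamma_0$, the open cone $\{x:x'\gamma<0<x'\gamma_0\}$ is nonempty and contains an integer point. So the first family of restrictions holds exactly when $\gamma$ is a positive multiple of $\gamma_0$. With $\gamma=\gamma_0$, the second family says that $\beta$ and $\beta_0$ have the same position relative to every point of $\mathbb G$. This gives (a) and (b).

*Sharpness.* Take $\theta$ in the displayed set. Multiplying $\theta$ and the unobservables by a common positive constant changes nothing, so assume $\gamma=\gamma_0$.

In case (a), let $\psi$ be the identity. In case (b), write $\mathbb G=\ell\mathbb Z$ with $\ell>0$. Since $\beta$ and $\beta_0$ lie in the same gap of $\mathbb G$, there is an increasing piecewise linear bijection $\psi$ of $\mathbb R$ with
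$$
\psi(0)=0,\qquad\psi(\beta_0)=\beta,\qquad\psi(x+\ell)=\psi(x)+\ell.
$$
In both cases, $\psi(y\beta_0+r'\gamma_0)=y\beta+r'\gamma_0$ for all $y\in\{0,1\}$ and $r\in\mathbb N^p$.

Keep $D_0$ and $A$. Whenever $A_e$ is finite, replace the shocks by
$$
U^*_{et}=A_e+Z_{et}'\alpha+\psi(V_{et}-Z_{et}'\alpha_0).
$$
Under $\theta$, these shocks give every dyad the same potential outcomes at every date. The whole observed panel is therefore unchanged. Assumption 1 still holds and the weights $w_e$ are the same. The new $\mu_n$ is the image of the old one under a fixed homeomorphism that preserves $z$, so Assumption 2 holds as well. ∎

**Proof of Theorem 3.** Positive multiples of $\theta_0$ are clearly observationally equivalent to it. Conversely, let $\theta$ be in the identified set. By Theorem 2 we may scale it so that $\gamma=\gamma_0$. Put $\phi(x)=x'\alpha+\beta$ and $\phi_0(x)=x'\alpha_0+\beta_0$. We claim that
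$$
\text{for every }x\in\mathcal D,\text{ no point of }\mathbb G\text{ lies strictly between }\phi(x)\text{ and }\phi_0(x). \tag{9}
$$

Suppose not. Then there are $z^*\in\mathcal Z$ and $r,s\in\mathbb N^p$ such that
$$
\phi_0(z_2-z_1)+(s-r)'\gamma_0\qquad\text{and}\qquad\phi(z_2-z_1)+(s-r)'\gamma_0
$$
have strictly opposite signs at $z=z^*$. By continuity, both are bounded away from zero on an open neighborhood $\mathcal C$ of $z^*$.

Let $\iota$ be the unit vector of a class whose coefficient is positive. For $t\in\mathbb N$, consider the contrast
$$
N_t=M_{11}(t\iota,s;\mathcal C)-M_{11}(r,0;\mathcal C)-M_{10}(r,0;\mathcal C).
$$
Under the true sequence, define
$$
N_\infty=\mu_n\big(Z\in\mathcal C,\ V_2\le Z_2'\alpha_0+\beta_0+s'\gamma_0\big)-\mu_n\big(Z\in\mathcal C,\ V_1\le Z_1'\alpha_0+r'\gamma_0\big).
$$
Then
$$
0\le N_\infty-N_t\le\mu_n(V_1>Z_1'\alpha_0+t\iota'\gamma_0).
$$
By part 2 of Assumption 3 and compactness of $\mathcal Z$, a large fixed $t$ makes the right side smaller than any given constant, with probability tending to one.

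By part 1 of Assumption 3, $(Z,V_1)$ and $(Z,V_2)$ have the same distribution under $\mu_n$. We may therefore replace $V_2$ by $V_1$ in $N_\infty$. The two thresholds differ by $\phi_0(Z_2-Z_1)+(s-r)'\gamma_0$. By Assumption 2, with probability tending to one, $N_\infty$ has the sign of this difference and is bounded away from zero.

The same argument under the sequence with parameter $\theta$ gives the opposite sign. For a large fixed $t$, Theorem 1 then shows that the sign of the estimate of $N_t$ separates the two sequences. This contradiction proves (9).

In case (a), density of $\mathbb G$ and (9) give $\phi=\phi_0$ on $\mathcal D$. Theorem 2 gives $\beta=\beta_0$, and the spanning condition then gives $\alpha=\alpha_0$.

In case (b), $\alpha_0\ne0$. Let $x$ be a point of the given open set with $\phi_0(x)\in\mathbb G$. If $\phi(x)\ne\phi_0(x)$, a small move from $x$ in one of the directions $\pm\alpha_0$ puts that point of $\mathbb G$ strictly between the two functions, contrary to (9). So $\phi=\phi_0$ on nonempty relatively open subsets of two distinct parallel hyperplanes. Two affine functions that agree on such sets are equal, so $(\alpha,\beta)=(\alpha_0,\beta_0)$. ∎

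## Appendix B: Bounded Degrees

The results of Section 3 need $d\to\infty$. With $d$ fixed, a growing number of nodes is no substitute.

**Proposition 2 (No identification at fixed degree).** *Fix $T\ge2$, $K\ge1$ and $d\ge2K$. Let $p=1$, with no covariates and $O$ empty. There is a sequence of distributions of the panel, with $n\to\infty$, that every $\theta$ with $\gamma\ne0$ generates exactly under Assumptions 1–2.*

*Proof.* Divide the nodes into independent groups of size $\lfloor d^2/K\rfloor$, with no meetings across groups. Within a group, each of the $N$ dyads meets with probability $K/d$. A dyad that meets has $A_e=0$, a nondegenerate $D_{e0}$, and shocks with a positive density given $D_{e0}$. A dyad that does not meet has $A_e=-\infty$ and $D_{e0}=0$.

Let $I=2^{T+1}$. At $\theta=0$, varying the law of $(D_{e0},U_{e1},\dots,U_{eT})$ moves the distribution of $(D_{e0},\dots,D_{eT})$ over a relatively open subset of the probability simplex in $\mathbb R^I$. Choose $I$ such laws whose outcome distributions are linearly independent.

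At $\theta=0$ the dyads evolve independently. The $I^N$ ways of assigning these laws to the dyads therefore give distributions of the group's panel that form a basis of $\mathbb R^{I^N}$. Let $P^*$ be their equally weighted mixture.

For each assignment, the distribution of the panel is continuous in $\theta$, because the shocks have densities. For $\theta$ near zero these distributions still form a basis, and the coordinates of $P^*$ in that basis are still positive. The coordinates sum to one, since all the vectors are probability distributions. Draw the assignment with these probabilities and include it in $\mathcal H$. Model (1) with parameter $\theta$ then generates $P^*$ exactly. Rescaling the shocks extends this to every $\theta$.

Assumption 1 holds by construction. Assumption 2 holds because there are finitely many assignments, and each has positive weights $w_e$ and positive shock densities. ∎
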